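\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cO}{\mathcal O}
\newcommand{\cE}{\mathcal E}
\newcommand{\e}{\varepsilon}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\supp}{supp}
\allowdisplaybreaks

\begin{document}
\title[Null controllability of a food chain with age-structured prey]{Null controllability of a food chain with age-structured prey when the control and interaction regions are disjoint}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study a diffusive food chain made of an age-structured prey and of $n$ consumers without age structure. The first consumer feeds on a weighted total of the prey, and one control acts on the prey, at all ages, in an open set $\omega$. The vital rates of the prey depend only on age, up to an age-independent mortality, and each link of the chain has a strict sign on a common open set $\omega_1$. Under a mild condition on the age weight, satisfied by the total population when the mortality is bounded, we prove null controllability in any time with no relation at all between $\omega$ and $\omega_1$. The dispersion coefficients may all be different. They are either nondegenerate, in any dimension, or weakly degenerate on an interval, with time-independent couplings. The same statement is false for a prey without age structure. For Lotka--Volterra interactions in dimension at most four, we deduce local exact controllability to bounded coexistence states, even when the control acts in a refuge free of predation.
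\end{abstract}

\maketitle

\section{Introduction}\label{s1}
The subject of this paper is the population system
\begin{equation}\label{sys}
\begin{aligned}
&\frac{\partial y}{\partial t}+\frac{\partial y}{\partial a}-\dv(k_0(x)\nabla y)+(\mu(a)+\mu_0(t,x))y+\rho(a)\sum_{j=0}^n b_{0j}(t,x)p_j=\vartheta\chi_\omega &&\text{in }Q,\\
&\frac{\partial p_i}{\partial t}-\dv(k_i(x)\nabla p_i)+\sum_{j=i-1}^n b_{ij}(t,x)p_j=0,\qquad 1\le i\le n, &&\text{in }Q_T,\\
&p_0(t,x)=\int_0^A m(a)y(t,a,x)\,da,\qquad y(t,0,x)=\int_0^A\beta(a)y(t,a,x)\,da &&\text{in }Q_T,\\
&y=p_1=\dots=p_n=0\ \text{ for }x\in\partial\Omega,\qquad (y,p)(0)=(y^0,p^0).
\end{aligned}
\end{equation}
Here $n\ge1$, $p=(p_1,\dots,p_n)$, $\Omega$ is a bounded domain and $\omega\subset\Omega$ is a nonempty open set. We write $Q=(0,T)\times(0,A)\times\Omega$, $Q_A=(0,A)\times\Omega$, $Q_T=(0,T)\times\Omega$ and $q=(0,T)\times(0,A)\times\omega$.

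The unknown $y$ is the density of a prey of age $a$ at time $t$ and at position, or gene type, $x$. Its fertility is $\beta$ and its mortality is $\mu+\mu_0$. The predator $p_1$ feeds on the available prey $p_0$, in which an individual of age $a$ counts with the weight $m(a)$, and each further consumer $p_i$ feeds on $p_{i-1}$. The terms $b_{0j}$ describe the feedback on the prey, and $\rho$ is the stable age profile of the prey. This is the form obtained by linearizing a Lotka--Volterra model at a steady state. When all $b_{0j}$ vanish, the prey and its consumers are in cascade. The control $\vartheta$ adds or removes prey in $\omega$. Models in which only the prey has an age structure are classical, see Gurtin and Levine \cite{GL}.

For a single population, controllability has been studied since the work of Ainseba and Ani\c{t}a \cite{AA}. Hegoburu and Tucsnak \cite{HT} obtained extinction at all ages in any time. Maity, Tucsnak and Zuazua \cite{MTZ} gave conditions under which a null controllable system remains so when an age structure is added to it. For two populations and one control, Ainseba, Echarroudi and Maniar \cite{AEM} treated a cascade with two different degenerate dispersion coefficients, in which individuals of equal age interact; see also Boutaayamou and Fragnelli \cite{BF}. The Carleman estimate of \cite{AEM} requires the interaction coefficient to be bounded below on an open set $\omega_1$ \emph{contained in the control region}. Age-structured models coupled through weighted totals have been considered from the point of view of stabilization, for instance in \cite{VK,BS}.

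The overlap condition of \cite{AEM} is inherited from parabolic systems. Gonz\'alez-Burgos and de Teresa \cite{GT} proved that a parabolic chain is null controllable by one force if its links have a strict sign on an open subset of $\omega$. Much less holds for disjoint regions. The null controllability results of Rosier and de Teresa \cite{RT} and of Alabau-Boussouira and L\'eautaud \cite{AL} use equal diffusions and a nonnegative time-independent coupling. They also need either one space dimension or a geometric control condition on both regions. In general, approximate controllability can fail (Boyer and Olive \cite{BO}), and the minimal control time can be positive or infinite (Ammar Khodja et al.\ \cite{ABGT}). Lhachemi, Prieur and Tr\'elat \cite{LPT} describe the data which remain controllable in this situation, and suggest that time-dependent couplings might remove the obstruction. The question is a natural one for populations, since the place where one can act on the prey need not be the place where it is eaten.

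We show that the age structure of the prey removes these obstructions. Suppose that each link $b_{i,i-1}$ has a strict sign on some common open set $\omega_1$, \emph{located anywhere in $\Omega$}. Suppose also that one of the following holds: the youngest prey are not eaten; the last age eaten differs from the last fertile age; or $m$ is Lipschitz with $m(A)\neq0$ and $\mu$ is bounded. Then for every $T>0$ and all square integrable data there is a control $\vartheta\in L^2(q)$ such that
\begin{equation}\label{goal}
y(T)=0\ \text{ in }Q_A,\qquad p_1(T)=\dots=p_n(T)=0\ \text{ in }\Omega.
\end{equation}
This is Theorem \ref{main}. It holds in every dimension for nondegenerate, unrelated dispersion coefficients and bounded couplings. For time-independent $\mu_0$ and $b_{ij}$, it also holds on an interval for the weakly degenerate coefficients of \cite{AEM}. In particular, for one predator and a continuous $b_{10}$, null controllability is equivalent to $b_{10}\not\equiv0$. Theorem \ref{nonlin} is a local version for the nonlinear Lotka--Volterra chain in dimension at most four. Proposition \ref{counter} shows that Theorem \ref{main} is false without age structure, and that its condition on $m$ cannot simply be dropped. Thus age structure creates controllability here, whereas in \cite{MTZ} it preserves it. We know of no earlier result of this kind.

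The consumers in \eqref{sys} have no age, so Theorem \ref{main} does not contain the result of \cite{AEM}. For the system of that paper with disjoint regions we obtain only the partial statement of Corollary \ref{twoages}. As in \cite{AEM}, the control acts at all ages and no sign constraint is imposed on the state.

The mechanism is the following. Multiply a solution $r(t,a)$ of the equation without space by a controlled solution $\eta(t,x)$ of the heat equation. The product is a controlled prey density, and the predator perceives it as $w(t)\eta(t,x)$, where $w=\int_0^A mr\,da$. The factor $w$ can be kept extremely small while $\eta$ is built up from $\omega$, and again while it is removed. The prey can therefore present a nearly arbitrary profile to the predator during a short time. We carry out this idea on the adjoint system. The main difficulty is quantitative: to be compensated by dissipation, resolving the space scale $1/M$ must cost less than $e^{M^2}$. We obtain the cost $e^{M^{9/5}}$ and conclude by an iteration in the spirit of Lebeau and Robbiano \cite{LR} and Miller \cite{Mi}.

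Section \ref{s2} gives the assumptions, the well-posedness result and the estimate just described. Section \ref{s3} derives the observability inequality and the controllability results. The appendix proves an auxiliary parabolic inequality.

\section{Well-posedness and estimates for the adjoint system}\label{s2}
\subsection{Well-posedness result}
We work in one of the following two settings.
\begin{itemize}
\item[(N)] $\Omega\subset\R^d$ is bounded, connected and smooth, $k_i\in C^2(\overline\Omega)$ is positive on $\overline\Omega$ for $0\le i\le n$, and $\mu_0,b_{ij}\in L^\infty(Q_T)$.
\item[(D)] $\Omega=(0,1)$, $k_i\in C([0,1])\cap C^1((0,1))$ is positive on $(0,1)$ with $1/k_i\in L^1(0,1)$ for $0\le i\le n$, and $\mu_0,b_{ij}\in L^\infty(\Omega)$ do not depend on $t$.
\end{itemize}
The condition $xk_i'\le\gamma k_i$ with $\gamma<1$, used in \cite{AEM}, gives $k_i\ge k_i(1)x^\gamma$. Such coefficients therefore satisfy (D). In both settings we assume
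\begin{equation}\label{rates}
\mu\in L^1_{\rm loc}([0,A)),\quad \beta,m\in L^\infty(0,A),\quad \mu,\beta,m\ge0,\quad \beta\not\equiv0,\quad m\not\equiv0.
\end{equation}
Let $\pi(a)=\exp(-\int_0^a\mu)$. For $z\in\mathbb C$ put
\[
\pi_z(a)=\pi(a)e^{-za},\qquad \Delta(z)=1-\int_0^A\beta\pi_z\,da,\qquad \Lambda(z)=\int_0^Am\pi_z\,da.
\]
On $\R$, the function $\Delta$ increases strictly from $-\infty$ to $1$. Its real zero is denoted by $\lambda_0$, and the stable age profile is $\rho=\pi_{\lambda_0}/\Lambda(\lambda_0)$. Thus $\int_0^Am\rho\,da=1$.

Let $[a_m^-,a_m^+]$ be the convex hull of the essential support of $m$, and let $a_\beta$ be the maximum of the essential support of $\beta$. Our hypothesis on the weight is
\begin{equation}\label{H}
\begin{aligned}
\text{either}\quad&\text{(i) }\ [a_m^-,a_m^+]\ne[0,a_\beta],\\
\text{or}\quad&\text{(ii) }\ m\pi\text{ is Lipschitz on }[0,A]\text{ and does not vanish at }A.
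\end{aligned}
\end{equation}
For the total population, $m\equiv1$, it holds if $\mu$ is bounded, and also if $\beta$ vanishes near $A$. Our hypothesis on the links is that there are $\nu>0$ and a nonempty open set $\omega_1\subset\Omega$ such that, for each $1\le i\le n$,
\begin{equation}\label{link}
b_{i,i-1}\ge\nu\ \text{ a.e. in }(0,T)\times\omega_1\qquad\text{or}\qquad b_{i,i-1}\le-\nu\ \text{ a.e. in }(0,T)\times\omega_1.
\end{equation}
We set $b_{ij}=0$ for $j<i-1$.

Let $H^1_{k_i}$ be $H^1_0(\Omega)$ in case (N). In case (D), let it be the space of absolutely continuous functions $w$ on $[0,1]$ with $w(0)=w(1)=0$ and $\sqrt{k_i}w'\in L^2(0,1)$; it embeds in $C([0,1])$. We denote by $L_i=-\dv(k_i\nabla\cdot)$ the nonnegative self-adjoint operator with form domain $H^1_{k_i}$. The symbols $\|\cdot\|$ and $(\cdot,\cdot)$ refer to $L^2(\Omega)$, and $\langle\cdot,\cdot\rangle$ to $H=L^2(0,A)$.

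The operator $\cA r=-r'-\mu r$ is defined on the functions $r\in H$ which are locally absolutely continuous on $[0,A)$ and satisfy $r'+\mu r\in H$ and $r(0)=\langle\beta,r\rangle$. One has $2\langle\cA r,r\rangle\le\|\beta\|_H^2\|r\|_H^2$, and $z-\cA$ is onto for $z>\lambda_0$. Hence $\cA$ generates a $C_0$-semigroup $S(t)$ on $H$. Note that $\cA\rho=\lambda_0\rho$. Finally, let
\[
\mathbb H=L^2(Q_A)\times L^2(\Omega)^n,\qquad \mathbb V=L^2(0,A;H^1_{k_0})\times\prod_{i=1}^nH^1_{k_i},\qquad \cE(I)=C(I;\mathbb H)\cap L^2(I;\mathbb V).
\]

The uncoupled system is governed by the diagonal semigroup with entries $S(t)e^{-tL_0}$, $e^{-tL_1},\dots,e^{-tL_n}$, which maps $\mathbb H$ boundedly into $\cE([0,T])$. The other terms of \eqref{sys} are bounded operators on $\mathbb H$. Duhamel's formula and Gronwall's lemma give the following result.

\begin{theorem}\label{wp}
Assume {\rm(N)} or {\rm(D)}, and \eqref{rates}. For data in $\mathbb H$, a control $\vartheta\in L^2(q)$ and an additional source $f\in L^1(0,T;\mathbb H)$, system \eqref{sys} has a unique mild solution. It satisfies
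\[
\|(y,p)\|_{\cE([0,T])}\le C\big(\|(y^0,p^0)\|_{\mathbb H}+\|\vartheta\|_{L^2(q)}+\|f\|_{L^1(0,T;\mathbb H)}\big),
\]
where $C$ is uniform for $T\le1$.
\end{theorem}

\subsection{Estimates for the adjoint system}
In this subsection we assume (N) or (D), \eqref{rates}, \eqref{H}, \eqref{link} and $T\le1$. Constants depend only on $\Omega,\omega,\omega_1,\nu,n,A,k_i,\mu,\beta,m$ and on a bound for the $L^\infty$ norms of $\mu_0$ and $b_{ij}$. They do not depend on $T$.

We write the adjoint system forward in time. That is, we replace $t$ by $T-t$ in the unknowns and in the coefficients, which does not affect the hypotheses. It reads
\begin{equation}\label{adj}
\begin{aligned}
&\partial_tu-\cA^*u+L_0u+\mu_0u=-m(a)(b_{00}v_0+b_{10}v_1),\qquad v_0:=\langle u,\rho\rangle,\\
&\partial_tv_j+L_jv_j+\sum_{i=0}^nb_{ij}v_i=0,\qquad 1\le j\le n.
\end{aligned}
\end{equation}
Pairing the first equation with $\rho$ gives
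\begin{equation}\label{v0}
\partial_tv_0+L_0v_0+\mu_0v_0=(\lambda_0-b_{00})v_0-b_{10}v_1.
\end{equation}
So $V=(v_0,\dots,v_n)$ solves a closed parabolic system, and
\begin{equation}\label{energy}
\|V(t')\|\le C\|V(t)\|\qquad\text{for }t\le t'.
\end{equation}
We denote by $E(t',t)$, $t\le t'$, the evolution operator of $\partial_t+L_0+\mu_0$ on $L^2(\Omega)$.

The main result of this section says that $V$ is observed unless it decays very fast.

\begin{theorem}\label{step}
There is $M_0$ with the following property. Let $M\ge M_0$ and $I=[t_*-4/M,t_*]\subset[0,T]$. If a solution of \eqref{adj} satisfies $\|V(t_*-4/M)\|\le e^M\|V(t_*)\|$, then
\[
\|V(t_*)\|\le e^{M^{9/5}}\|u\|_{L^2(I\times(0,A)\times\omega)}.
\]
\end{theorem}

The proof uses three lemmas. The first one concerns parabolic systems in which \emph{all} the components are observed. It is classical in case (N), and both cases are treated in the appendix.

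\begin{lemma}\label{par}
Let $G\subset\Omega$ be open and nonempty, and let $\mathbf B$ be a bounded matrix-valued function, independent of time in case {\rm(D)}. There is $C$, depending on $\mathbf B$ only through a bound for $\|\mathbf B\|_\infty$, such that every solution of $\partial_tv_j+L_jv_j+(\mathbf BV)_j=0$, $0\le j\le n$, satisfies
\[
\|V(t+\tau)\|\le e^{C/\tau}\|V\|_{L^2((t,t+\tau)\times G)},\qquad 0<\tau\le1.
\]
The scalar case $n=0$ is included.
\end{lemma}

By duality, the scalar case has the following consequence for the backward equation
\begin{equation}\label{eta}
-\partial_t\eta+L_0\eta+\mu_0\eta=\theta\chi_\omega.
\end{equation}
Any state $\eta(t+\tau)$ can be steered to $\eta(t)=0$ by a control with $\|\theta\|_{L^2}\le e^{C/\tau}\|\eta(t+\tau)\|$.

The second lemma involves only the age variable, and it is the only place where \eqref{H} is used. Its proof relies on the two-constants theorem \cite[Section 4.3]{Ra}, in the following form. Let $f$ be holomorphic in a disc, with values in a Hilbert space. If its norm is at most $K_1$ in the disc and at most $K_2\le K_1$ on a segment, then it is at most $K_2^\kappa K_1^{1-\kappa}$ on a given compact subset of the disc. The exponent $\kappa\in(0,1)$ depends only on the configuration up to similarity.

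\begin{lemma}\label{age}
There are $h_0,\kappa\in(0,1)$ and $C$ with the following property. Let $0<h\le h_0$, $\gamma\in L^1(-h,h)$ and $\zeta\in L^1(-h,h;H)$. Let $\phi\in C([-h,h];H)$ be a weak solution of
\[
\phi'=\cA^*\phi-\gamma(t)m-\zeta,\qquad \phi(-h)=\phi(h)=0.
\]
Then $\Gamma=\langle\phi,\rho\rangle$ satisfies, for every integer $l\ge0$,
\begin{equation}\label{moments}
\Big|\int_{-h}^ht^l\,\Gamma(t)\,dt\Big|\le C\,l!\,\|\zeta\|_{L^1}^\kappa\big(\|\gamma\|_{L^1}+\|\zeta\|_{L^1}\big)^{1-\kappa}.
\end{equation}
\end{lemma}

\begin{proof}
By homogeneity, assume $\|\gamma\|_{L^1}+\|\zeta\|_{L^1}=1$. A weak solution is given by Duhamel's formula, so $\|\phi(t)\|_H\le C$. It therefore suffices to prove the bound $C\,l!\,\e^\kappa$ when $\|\zeta\|_{L^1}\le\e$ and $\e>0$ is small.

Extend all functions by zero, write $\hat f(z)=\int e^{-zt}f(t)\,dt$, and extend $\langle\cdot,\cdot\rangle$ bilinearly to complex functions. For $r\in D(\cA)$ we have
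\[
\langle\hat\phi,(z-\cA)r\rangle+\langle\hat\gamma m+\hat\zeta,r\rangle=0.
\]
We first take $r=\rho$. Next we put $z_1=\lambda_0+1$ and take $r=\pi_z-\Delta(z)\pi_{z_1}/\Delta(z_1)$. This function satisfies the birth condition, and $(z-\cA)r=-(z-z_1)\Delta(z)\pi_{z_1}/\Delta(z_1)$. We obtain
\begin{equation}\label{laplace}
(z-\lambda_0)\hat\Gamma+\hat\gamma=-\langle\hat\zeta,\rho\rangle,\qquad \Lambda\hat\gamma-\Delta B=-\langle\hat\zeta,\pi_z\rangle,
\end{equation}
where $B(z)=\Delta(z_1)^{-1}\langle(z-z_1)\hat\phi+\hat\gamma m+\hat\zeta,\pi_{z_1}\rangle$. These functions are entire, and
\begin{equation}\label{growth}
|\hat\gamma|+|B|\le C(1+|z|)e^{h|z|},\qquad |\Lambda\hat\gamma-\Delta B|\le C\e e^{(A+1)|z|}.
\end{equation}

\emph{Case {\rm(i)} of \eqref{H}.} As $x\to+\infty$ we have $\Delta(x)\to1$ and $\Lambda(x)\le Ce^{-a_m^-x}$. Since $m$ and $\beta$ are nonnegative, we also have
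\[
x^{-1}\ln\Lambda(-x)\to a_m^+,\qquad x^{-1}\ln|\Delta(-x)|\to a_\beta.
\]
Let $\Sigma_R=[R/2,R]$ if $a_m^->0$. Otherwise $a_m^+\ne a_\beta$, and we let $\Sigma_R=[-R,-R/2]$. In both cases there is $\delta>0$ such that, for large $R$, one of the functions $|\Lambda|$, $|\Delta|$ is, throughout $\Sigma_R$, at least $1/2$ and at least $e^{\delta R}$ times the other.

Define $R$ by $\e=e^{-(A+1+\delta)R}$. By \eqref{growth}, one of the functions $\hat\gamma$, $B$ is bounded by $CRe^{(h-\delta)R}$ on $\Sigma_R$. It is also bounded by $CRe^{2hR}$ for $|z|\le2R$. By the two-constants theorem it is bounded by $CRe^{(2h-\kappa_0\delta)R}$ for $|z|\le R/4$, with an absolute constant $\kappa_0$. If $h_0\le\kappa_0\delta/8$, this is at most $C\e^{\kappa_1}$ for some fixed $\kappa_1\in(0,1)$.

On the fixed segment $[z_1,z_1+1]$, the functions $\Lambda$ and $z-\lambda_0$ are bounded below by a positive constant. So \eqref{laplace} gives $|\hat\gamma|+|\hat\Gamma|\le C\e^{\kappa_1}$ there. Since $\hat\Gamma$ is bounded on fixed discs, a second use of the two-constants theorem gives $|\hat\Gamma|\le C\e^\kappa$ on the unit disc. Cauchy's inequalities at $z=0$ yield \eqref{moments}.

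\emph{Case {\rm(ii)} of \eqref{H}.} Put $\tilde m=m\pi$ and $\ell=(\tilde m'-\lambda_0\tilde m)\chi_{(0,A)}\in L^\infty(\R)$. Integration by parts gives
\[
(z-\lambda_0)\Lambda(z)=\tilde m(0)-\tilde m(A)e^{-zA}+\hat\ell(z).
\]
Moreover $B=\hat b$ for a distribution $b$ supported in $[-h,h]$. Eliminating $\hat\gamma$ from \eqref{laplace}, we find
\[
\tilde m(0)\Gamma-\tilde m(A)\Gamma(\cdot-A)+\ell*\Gamma+b-(\beta\pi)*b=f,
\]
where $f$ is supported in $[-h,A+h]$ and $\|f\|_{L^1}\le C\e$. This is a Volterra equation for $b$ with a bounded kernel. Hence $b\in L^1$ and $\|b\|_{L^1}\le C(\|\Gamma\|_{L^1}+\e)$. If $2h<A$, then $\Gamma$ and $b$ vanish on $(A-h,A+h)$. Taking $L^1$ norms on this interval gives
\[
|\tilde m(A)|\,\|\Gamma\|_{L^1}\le C\e+Ch\big(\|\Gamma\|_{L^1}+\|b\|_{L^1}\big).
\]
For $h_0$ small we get $\|\Gamma\|_{L^1}\le C\e$, which implies \eqref{moments}.
\end{proof}

The third lemma is the only place where \eqref{link} is used. It produces a time interval of length of order $M^{-2}$ on which the prey component $v_0$ is not too small and does not oscillate.

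\begin{lemma}\label{loc}
There are $C$ and $c_1>0$ such that the following holds for large $M$, with $s=c_1M^{-2}$. Let $I=[t_*-4/M,t_*]\subset[0,T]$, and suppose that $\|V(t_*)\|=1$ and $\|V(t_*-4/M)\|\le e^M$. Then there are $t_1\in I$, at distance at least $1/(3M)$ from the ends of $I$, and $g_0\in L^2(\Omega)$ with $\|g_0\|\le1$, such that
\begin{equation}\label{coherent}
\big(E(t_1,t)v_0(t),g_0\big)\ge e^{-CM}\qquad\text{for all }t\in[t_1-3s,t_1].
\end{equation}
\end{lemma}

\begin{proof}
Put $w_j=M^{-2j}v_j$ and $W=(w_0,\dots,w_n)$. By \eqref{adj} and \eqref{v0},
\begin{equation}\label{w}
\partial_tw_j+L_jw_j+M^2b_{j+1,j}w_{j+1}=R_j,\qquad |R_j|\le C|W|,\qquad 0\le j\le n,
\end{equation}
where the term containing $w_{n+1}$ is absent.

\emph{Step 1: choice of a weight and of a time.} Fix nonempty open sets $\omega_3\Subset\omega_2\Subset\omega_1$. By \eqref{energy} and Lemma \ref{par}, there are $C_1\ge1$ and $t^\sharp\in[t_*-3/M,t_*-2/M]$ such that
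\[
\|W(t^\sharp)\|_{L^2(\omega_3)}\ge e^{-C_1M},\qquad \|W(t)\|\le e^{C_1M}\ \text{ on }I.
\]
Let $\psi$ be smooth, with $0\le\psi\le1$, $\psi=0$ on $\omega_3$ and $\psi=1$ outside $\omega_2$. Set $\Phi=e^{-3C_1M\psi}$, so that $\Phi\le1$ and $|\nabla\Phi|\le CM\Phi$. Let $t_0$ maximize
\[
\|\Phi W(t)\|\,e^{-4C_1M^2|t-t^\sharp|}
\]
over $I$, and put $X_0=\|\Phi W(t_0)\|$. Comparison with $t^\sharp$ shows that $X_0\ge e^{-C_1M}$ and $|t_0-t^\sharp|\le1/(2M)$. On the interval $J=[t_0-2M^{-2},t_0]\subset I$ we then have
\begin{equation}\label{good}
\|\Phi W(t)\|\le CX_0,\qquad \|\Phi W(t)\|_{L^2(\Omega\setminus\omega_2)}\le e^{-2C_1M}\le e^{-M}X_0.
\end{equation}
The first bound follows from the maximality of $t_0$.

\emph{Step 2: the prey component is not negligible.} Multiplying \eqref{w} by $\Phi^2w_j$ and using Young's inequality, we get
\begin{equation}\label{wenergy}
\frac{d}{dt}\|\Phi w_j\|^2+\int_\Omega k_j\Phi^2|\nabla w_j|^2\,dx\le CM^2X_0\|\Phi w_j\|\qquad\text{on }J.
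\end{equation}
Let $J_j=[t_0-2^{-j}M^{-2},t_0]$ and $\e_j=X_0^{-1}\max_{J_j}\|\Phi w_j\|$, so that $\e_j\le C$. For $j<n$, integration of \eqref{wenergy} gives
\begin{equation}\label{grad}
\int_{J_j}\!\int_\Omega k_j\Phi^2|\nabla w_j|^2\le C\e_jX_0^2,\qquad \int_{J_j}\!\int_\Omega k_{j+1}\Phi^2|\nabla w_{j+1}|^2\le CX_0^2.
\end{equation}

We now use the usual cross multiplier for cascades, as in \cite{GT,AEM}, but localized in $\omega_1$ instead of $\omega$. Take $\xi\in C_c^\infty(\omega_1)$ with $0\le\xi\le1$ and $\xi=1$ on $\omega_2$. All the $k_i$ are bounded below by a positive constant on $\supp\xi$. Differentiate $\int_\Omega\xi\Phi^2w_jw_{j+1}\,dx$ in time, use \eqref{w} and \eqref{link}, and integrate over $J_j$. This gives
\begin{align*}
\nu M^2\int_{J_j}\!\int_\Omega\xi\Phi^2w_{j+1}^2\le{}&2\max_{J_j}\|\Phi w_j\|\,\|\Phi w_{j+1}\|\\
&+C\int_{J_j}\!\int_{\supp\xi}\Phi^2\Big[\big(|\nabla w_j|+M|w_j|\big)\big(|\nabla w_{j+1}|+M|W|\big)+|W|^2\Big].
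\end{align*}
By \eqref{good}, \eqref{grad} and the Cauchy--Schwarz inequality, we deduce
\[
M^2\int_{J_j}\|\Phi w_{j+1}\|^2dt\le C\delta_j^2X_0^2,\qquad\text{where }\ \delta_j^2=\e_j^{1/2}+M^{-2}.
\]
Hence $\|\Phi w_{j+1}\|\le C\delta_jX_0$ at some time in the first half of $J_j$, and $M^2\int_{J_j}\|\Phi w_{j+1}\|\,dt\le C\delta_jX_0$. Integrating \eqref{wenergy} for $w_{j+1}$ from that time, we obtain
\[
\e_{j+1}^2\le C\big(\e_j^{1/2}+M^{-2}\big)^{1/2},\qquad 0\le j<n.
\]
If $\e_0$ and $1/M$ were both small, all the $\e_j$ would be small. But $\sum_j\e_j^2\ge1$, as one sees at $t=t_0$. Thus there is a constant $c_0>0$ such that $\e_0\ge c_0$ for large $M$. Choose $t_1\in J_0$ with $\|\Phi v_0(t_1)\|\ge c_0X_0$. For large $M$ it lies at the required distance from the ends of $I$.

\emph{Step 3: conclusion.} The weighted energy computation used for \eqref{wenergy} also gives $\|\Phi E(t',t)g\|\le C\|\Phi g\|$ for $0\le t'-t\le M^{-2}$. On $J$, the right-hand side of \eqref{v0} multiplied by $\Phi$ has norm at most $CM^2X_0$. By Duhamel's formula,
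\[
\big\|\Phi\big(E(t_1,t)v_0(t)-v_0(t_1)\big)\big\|\le CM^2(t_1-t)X_0\le\tfrac12c_0X_0\qquad\text{for }t\in[t_1-3s,t_1],
\]
provided $c_1\le1/3$ is small enough. With $g_0=\Phi^2v_0(t_1)/\|\Phi v_0(t_1)\|$, the left-hand side of \eqref{coherent} is at least $c_0X_0/2\ge e^{-CM}$.
\end{proof}

We can now combine the three lemmas.

\begin{proof}[Proof of Theorem \ref{step}]
We may assume $\|V(t_*)\|=1$, so that $\|V\|\le Ce^M$ on $I$. Put $\cO=\|u\|_{L^2(I\times(0,A)\times\omega)}$. There is nothing to prove if $\cO\ge1$, so let $\cO<1$. Apply Lemma \ref{loc}, and translate time so that $t_1=2s$. Set
\[
h=M^{-7/4},\qquad N=\lceil KM^{7/4}\rceil,\qquad P(t)=\Big(1-\frac{t^2}{h^2}\Big)^N.
\]
The constant $K$ will be fixed in Step 3, and $M$ is taken large afterwards. In particular $[-h,h]\subset I$, $4s\le h\le h_0$ and $N\le M^2$. The constants of Steps 1 and 2 do not depend on $K$.

\emph{Step 1: a lower bound by backward uniqueness.} For $s\le t\le h$ define
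\[
Z(t)=\int_{-s}^sP(t')E(t,t')v_0(t')\,dt'.
\]
Then $\partial_tZ+L_0Z+\mu_0Z=0$ and $\|Z(s)\|\le Ce^M$. Since $P(t)\ge1-Nt^2/h^2\ge1/2$ for $|t|\le M^{-3}$, inequality \eqref{coherent} gives $\|Z(2s)\|\ge e^{-CM}$.

We follow the argument of Bardos and Tartar \cite{BT}. For $t>s$, and as long as $Z\ne0$, the quotient $\mathcal D=\|L_0^{1/2}Z\|^2/\|Z\|^2$ satisfies
\[
\Big|\frac d{dt}\ln\|Z\|+\mathcal D\Big|\le\|\mu_0\|_\infty,
\]
and
\[
\tfrac12\|Z\|^2\mathcal D'=-\|L_0Z-\mathcal DZ\|^2-(L_0Z-\mathcal DZ,\mu_0Z)\le\tfrac14\|\mu_0\|_\infty^2\|Z\|^2.
\]
The first relation gives $\int_s^{2s}\mathcal D\,dt\le CM$, so that $\mathcal D\le CM^3$ at some time in $(s,2s)$. By the second, a bound of this form persists afterwards. Using the first again, we see that $Z$ does not vanish on $[2s,h]$ and that
\begin{equation}\label{lower}
\|Z(h)\|\ge e^{-CM-CM^3h}\ge e^{-C_2M^{5/4}}.
\end{equation}

\emph{Step 2: a controlled test function.} Let $g=Z(h)/\|Z(h)\|$. We construct a solution $\eta$ of \eqref{eta} on $[-h,h]$ such that
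\[
\eta(-h)=\eta(h)=0,\qquad \eta(t)=E(h,t)^*g\quad\text{for }|t|\le h/2.
\]
On $[h/2,h]$, we subtract from $E(h,t)^*g$ a controlled solution which equals $g$ at time $h$ and $0$ at time $h/2$. On $[-h,-h/2]$, we steer $E(h,-h/2)^*g$ to zero. By Lemma \ref{par}, this can be done with
\[
\|\theta\|_{L^2}+\max_{[-h,h]}\|\eta\|\le e^{C/h}.
\]

Put $\phi(t)=\int_\Omega u(t,\cdot,x)\eta(t,x)\,dx\in H$. Test the first equation of \eqref{adj} with $r(a)\eta(t,x)$, where $r\in D(\cA)$. This shows that $\phi$ is as in Lemma \ref{age}, with
\[
\gamma=(b_{00}v_0+b_{10}v_1,\eta),\qquad \zeta=\int_\omega u\,\theta\,dx,\qquad \Gamma=(v_0,\eta).
\]
For some constant $C_3$ we have
\begin{equation}\label{sizes}
\|\gamma\|_{L^1}+\|\Gamma\|_{L^\infty}\le e^{C_3M^{7/4}},\qquad \|\zeta\|_{L^1}\le e^{C_3M^{7/4}}\cO.
\end{equation}
Moreover $|\Gamma(t)|\le Ce^M$ for $|t|\le h/2$.

\emph{Step 3: comparison of two bounds.} By construction,
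\[
\int_{-s}^sP\,\Gamma\,dt=(Z(h),g)=\|Z(h)\|.
\]
On $[-h,h]$ we have $0\le P(t)\le e^{-Nt^2/h^2}$, and $Ns^2/h^2\ge Kc_1^2M^{5/4}$. Splitting the remaining integral at $|t|=h/2$, we get
\[
\int_{s\le|t|\le h}P\,|\Gamma|\,dt\le Ce^{M-Kc_1^2M^{5/4}}+e^{(C_3-K/4)M^{7/4}}.
\]
Fix $K$ so that $Kc_1^2\ge C_2+1$ and $K\ge4C_3+4$. Then \eqref{lower} gives, for large $M$,
\[
\int_{-h}^hP\,\Gamma\,dt\ge\tfrac12e^{-C_2M^{5/4}}.
\]
On the other hand, expand $P$ by the binomial formula and use \eqref{moments} and \eqref{sizes}:
\[
\int_{-h}^hP\,\Gamma\,dt\le C\,2^Nh^{-2N}(2N)!\,e^{C_3M^{7/4}}\cO^\kappa\le e^{CM^{7/4}\ln M}\cO^\kappa.
\]
Therefore $\cO\ge e^{-CM^{7/4}\ln M}$. Since $7/4<9/5$, we have $\cO\ge e^{-M^{9/5}}$ for large $M$.
\end{proof}

\section{Observability inequality and null controllability results}\label{s3}
We first turn Theorem \ref{step} into an observability inequality. If the observation were too small, $V$ would blow up backward in time.

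\begin{proposition}\label{obs}
Assume {\rm(N)} or {\rm(D)}, \eqref{rates}, \eqref{H} and \eqref{link}. There is $C$, independent of $T\in(0,1]$, such that every solution of \eqref{adj} satisfies
\[
\|u(T)\|_{L^2(Q_A)}+\|V(T)\|\le e^{C/T^9}\|u\|_{L^2(q)}.
\]
\end{proposition}

\begin{proof}
Let $\cO$ be any number larger than $\|u\|_{L^2(q)}$, and put $M_j=(j/4)^{5/4}$ for $j\ge2$. By the mean value theorem,
\[
M_{j+1}^{9/5}\le M_j^{9/5}+\tfrac9{16}M_{j+1}\le M_j^{9/5}+M_j.
\]
Choose $j_0\le CT^{-4}$ such that $M_{j_0}\ge M_0$ and $\sum_{j\ge j_0}4/M_j\le T/2$. Define $t_{j_0}=T/2$ and $t_{j+1}=t_j-4/M_j$.

Suppose that $\|V(t_j)\|>\exp(M_j^{9/5})\,\cO$ for some $j\geq j_0$. Then the conclusion of Theorem \ref{step} fails on $[t_{j+1},t_j]$, and so does its hypothesis. Hence
\[
\|V(t_{j+1})\|>e^{M_j}\|V(t_j)\|>\exp(M_{j+1}^{9/5})\,\cO.
\]
By induction $V$ would be unbounded on $[0,T]$, which is impossible. Taking $j=j_0$, we conclude that
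\begin{equation}\label{Vhalf}
\|V(T/2)\|\le\exp\big((j_0/4)^{9/4}\big)\,\cO\le e^{C/T^9}\cO.
\end{equation}
Together with \eqref{energy}, this bounds $V$ on $[T/2,T]$.

On this interval write $u=u^1+u^2$, where $u^1(t)=S(t-T/2)^*E(t,T/2)u(T/2)$. Duhamel's formula gives $\|u^2(t)\|_{L^2(Q_A)}\le C\|V(T/2)\|$. The function
\[
S(T-t)^*u^1(t)=E(t,T/2)S(T/2)^*u(T/2)
\]
solves a scalar parabolic equation for almost every $a$. Since $S(T-t)^*$ is bounded and acts only on the age variable, Lemma \ref{par} gives
\[
\|u^1(T)\|_{L^2(Q_A)}\le e^{C/T}\|u^1\|_{L^2((T/2,T)\times(0,A)\times\omega)}\le e^{C/T}\big(\cO+C\|V(T/2)\|\big).
\]
The result follows from \eqref{Vhalf} by letting $\cO$ decrease to $\|u\|_{L^2(q)}$.
\end{proof}

Our main result follows by duality.

\begin{theorem}\label{main}
Assume {\rm(N)} or {\rm(D)}, \eqref{rates}, \eqref{H} and \eqref{link}, where $\omega$ and $\omega_1$ are arbitrary nonempty open subsets of $\Omega$. For every $T>0$ and every $(y^0,p^0)\in\mathbb H$, there is $\vartheta\in L^2(q)$ such that the solution of \eqref{sys} satisfies \eqref{goal}. For $T\le1$ one can take
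\begin{equation}\label{cost}
\|\vartheta\|_{L^2(q)}\le e^{C/T^9}\|(y^0,p^0)\|_{\mathbb H}.
\end{equation}
\end{theorem}

\begin{proof}
A control can be extended by zero once the state vanishes, so let $T\le1$. If $X=(y,p)$ solves \eqref{sys} and $U=(u,v_1,\dots,v_n)$ solves \eqref{adj}, then
\[
(X(T),U(0))_{\mathbb H}=(X(0),U(T))_{\mathbb H}+\int_q\vartheta(t,a,x)\,u(T-t,a,x)\,dt\,da\,dx.
\]
By Proposition \ref{obs}, the map $u(T-\cdot)|_q\mapsto-(X(0),U(T))_{\mathbb H}$ is a well-defined linear form on a subspace of $L^2(q)$. Its norm is at most $e^{C/T^9}\|X(0)\|_{\mathbb H}$. Let $\vartheta$ be its Riesz representative in the closure of that subspace. Then $X(T)$ is orthogonal to every $U(0)\in\mathbb H$, so $X(T)=0$.
\end{proof}

\begin{corollary}\label{iff}
Assume {\rm(N)} or {\rm(D)}, \eqref{rates} and \eqref{H}. Let $n=1$, and let $b_{10}$ be continuous in $Q_T$. Then, whatever $\omega$ is, system \eqref{sys} is null controllable at time $T$ if and only if $b_{10}\not\equiv0$.
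\end{corollary}

\begin{proof}
If $b_{10}\not\equiv0$, then \eqref{link} holds on some time interval, and we apply Theorem \ref{main} on that interval. If $b_{10}\equiv0$, then $p_1$ solves an uncontrolled parabolic equation. By backward uniqueness, $p_1(T)\ne0$ whenever $p_1(0)\ne0$.
\end{proof}

\begin{remark}\rm
Suppose that all $b_{0j}$ vanish and that $m=0$ on some interval $(0,a_0)$. Then null controllability also holds for any fertility $\beta(t,a,x)\in L^\infty(Q)$ which vanishes for $a<a_0$. Indeed, let $2\tau\le\min(T,a_0)$. On $(0,\tau)$, use the control given by Theorem \ref{main} for the fertility $\beta\equiv1$. The values of $y$ for $a>t$ do not depend on the fertility, and hence neither does $p_0$. So $p(\tau)=0$, and $y(\tau)=0$ for $a>\tau$. On $(\tau,2\tau)$, steer each remaining cohort to zero by the scalar case of Lemma \ref{par}. These cohorts stay younger than $a_0$, so they neither reproduce nor act on $p$.
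\end{remark}

We next consider the nonlinear Lotka--Volterra chain
\begin{equation}\label{LV}
\begin{aligned}
&\partial_ty+\partial_ay+L_0y+\mu(a)y+F_0\,y=\vartheta\chi_\omega,\\
&\partial_tp_i+L_ip_i+F_i\,p_i=0,\qquad 1\le i\le n,
\end{aligned}
\qquad F_i=g_i(x)+\sum_{j=0}^ng_{ij}(x)p_j.
\end{equation}
Here $g_i,g_{ij}\in L^\infty(\Omega)$, with $g_{ij}=0$ for $j<i-1$. The definition of $p_0$, the birth law and the boundary conditions are those of \eqref{sys}.

\begin{theorem}\label{nonlin}
Let $\Omega$ and $k_i$ be as in {\rm(N)} with $d\le4$, or as in {\rm(D)}. Assume \eqref{rates} and \eqref{H}, and let $T>0$. Let $(\bar y,\bar p)\in\cE([0,T])$ be a bounded solution of \eqref{LV} with $\vartheta=0$ and $\bar y=\rho(a)\bar p_0(t,x)$, independent of time in case {\rm(D)}. Suppose that the functions $b_{i,i-1}=g_{i,i-1}\bar p_i$ satisfy \eqref{link}. Then, for every nonempty open set $\omega\subset\Omega$, there is $\e>0$ with the following property. If $\|(y^0,p^0)-(\bar y,\bar p)(0)\|_{\mathbb H}\le\e$, there are $\vartheta\in L^2(q)$ and a solution $(y,p)\in\cE([0,T])$ of \eqref{LV} with these data such that
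\[
(y,p)(T)=(\bar y,\bar p)(T).
\]
\end{theorem}

\begin{proof}
We may assume $T\le1$. Let $\bar F_i$ be the value of $F_i$ along the target. The difference $X=(\tilde y,\tilde p)=(y-\bar y,p-\bar p)$ must solve \eqref{sys} with
\[
\mu_0=\bar F_0,\qquad b_{0j}=g_{0j}\bar p_0,\qquad b_{ij}=g_{ij}\bar p_i+\delta_{ij}\bar F_i\quad(i\ge1),
\]
and with a quadratic source $\mathcal N(X,X)$. The components of this source are $-\tilde y\sum_jg_{0j}\tilde p_j$ and $-\tilde p_i\sum_jg_{ij}\tilde p_j$. Since $H^1_{k_i}\subset L^4(\Omega)$, the corresponding bilinear map satisfies
\[
\|\mathcal N(X,X')\|_{L^1(I;\mathbb H)}\le C\|X\|_{\cE(I)}\|X'\|_{\cE(I)}.
\]
By Theorem \ref{wp} and the contraction principle, there is $\e_*\in(0,1)$ with the following property. On any interval $I\subset[0,T]$, if the norms of the datum and of the control add up to $\delta\le\e_*$, then the nonlinear problem has a solution of norm at most $C\delta$ in $\cE(I)$. It differs from the solution of the linear problem by at most $C\delta^2$.

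We iterate in time, as in \cite{ACU}. Split $[0,T)$ into consecutive intervals $I_j=[T_j,T_{j+1}]$, $j\ge0$, with lengths proportional to $(2/3)^{j/9}$. On $I_j$, use the control which steers $X(T_j)$ to zero for the linear system. By \eqref{cost}, there is $D>0$ such that, with $K_j=\exp(D(3/2)^j)$,
\[
\|\vartheta\|_{L^2(I_j\times(0,A)\times\omega)}+\|X\|_{\cE(I_j)}\le K_j\|X(T_j)\|_{\mathbb H},\qquad \|X(T_{j+1})\|_{\mathbb H}\le K_j^2\|X(T_j)\|_{\mathbb H}^2,
\]
provided $K_j\|X(T_j)\|_{\mathbb H}\le\e_*$. Take $\e=\e_*K_0^{-4}$. Since $K_j^{-6}=K_{j+1}^{-4}$, induction gives $\|X(T_j)\|_{\mathbb H}\le\e_*K_j^{-4}$ for all $j$. As $\sum_jK_j^{-3}<\infty$, we obtain $\vartheta\in L^2(q)$, $X\in\cE([0,T])$ and $X(T)=0$.
\end{proof}

\begin{remark}\rm
Every bounded steady state of \eqref{LV} has the form $\bar y=\rho\bar p_0$. To see this, expand $\bar y(0,\cdot)$ in eigenfunctions of $L_0+\bar F_0$. The birth law forces $\Delta(\lambda)=0$ for every eigenvalue $\lambda$ which occurs, and hence $\lambda=\lambda_0$. For $n=1$, Theorem \ref{nonlin} therefore applies to every bounded steady state with $\bar p_1>0$ in $\Omega$, as soon as $g_{10}$ has a strict sign on some open set. The coefficients $g_{10}$ and $g_{01}$ may vanish on $\omega$.
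\end{remark}

The last two results involve Fisher's reproductive value
\[
m_*(a)=\frac1{\pi_{\lambda_0}(a)}\int_a^A\beta\,\pi_{\lambda_0}\,da'.
\]
It is bounded and nonnegative, and its support is $[0,a_\beta]$. Fubini's theorem gives $\langle m_*,(\cA-\lambda_0)r\rangle=r(0)-\langle\beta,r\rangle=0$ for $r\in D(\cA)$. Thus $\cA^*m_*=\lambda_0m_*$.

\begin{proposition}\label{counter}
Let $n=1$. Let $\Omega,k_0,k_1$ be as in {\rm(N)} or {\rm(D)}, and let $\mu,\beta$ be as in \eqref{rates}. Take $m=m_*$ and $\mu_0=b_{00}=b_{01}=0$, and let $\omega_1\Subset\Omega\setminus\overline\omega$ be a ball. There are bounded, nonnegative, time-independent coefficients $b_{10},b_{11}$ satisfying \eqref{link} such that \eqref{sys} is not null controllable in any time. The same is true of the system without age structure
\begin{equation}\label{noage}
\partial_tp_0+L_0p_0-\lambda_0p_0=\theta\chi_\omega,\qquad \partial_tp_1+L_1p_1+b_{10}p_0+b_{11}p_1=0.
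\end{equation}
\end{proposition}

\begin{proof}
Since $\cA^*m_*=\lambda_0m_*$, every solution of \eqref{sys} gives a solution of \eqref{noage} with $\theta=\langle m_*,\vartheta\rangle$. It is enough to treat \eqref{noage}.

Let $(\lambda',\varphi)$ be the first Dirichlet eigenpair of $-\dv(k_0\nabla\cdot)$ in $\omega_1$, and extend $\varphi$ by zero. Let $(\lambda'',\psi)$ be the first eigenpair of $L_1$, with $\psi>0$ in $\Omega$. Choose a constant $b_{11}\ge0$ such that $\lambda:=\lambda''+b_{11}>2\lambda'-\lambda_0$, and put
\[
b_{10}=\frac{(\lambda+\lambda_0-2\lambda')\varphi^2+2k_0|\nabla\varphi|^2}{\psi}\,\chi_{\omega_1}.
\]
By Hopf's lemma, $b_{10}$ is bounded below by a positive constant on $\omega_1$. Moreover $\varphi^2\in D(L_0)$, with $L_0\varphi^2=2\lambda'\varphi^2-2k_0|\nabla\varphi|^2$. Since $\varphi=0$ on $\omega$, we get for every control
\[
\frac d{dt}\int_\Omega(\varphi^2p_0+\psi p_1)\,dx=-\lambda\int_\Omega(\varphi^2p_0+\psi p_1)\,dx.
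\]
If this integral is nonzero initially, it never vanishes.
\end{proof}

Finally, we return to a cascade of the type considered in \cite{AEM}, where both populations have an age:
\begin{equation}\label{AEM}
\begin{aligned}
&\partial_ty+\partial_ay+L_0y+\mu(a)y=\vartheta\chi_\omega, && y(t,0,x)=\textstyle\int_0^A\beta y\,da,\\
&\partial_t\tilde y+\partial_a\tilde y+L_1\tilde y+\tilde\mu(a)\tilde y+b_{10}\,y=0, && \tilde y(t,0,x)=\textstyle\int_0^A\tilde\beta\tilde y\,da.
\end{aligned}
\end{equation}
Let $\tilde\lambda_0$ and $\tilde m_*$ be defined from $(\tilde\mu,\tilde\beta)$ as $\lambda_0$ and $m_*$ were defined from $(\mu,\beta)$.

\begin{corollary}\label{twoages}
Assume {\rm(N)} or {\rm(D)} and \eqref{link}, with $n=1$. Let $(\mu,\beta)$ and $(\tilde\mu,\tilde\beta)$ be as in \eqref{rates}, with different last fertile ages $a_\beta\ne a_{\tilde\beta}$. Then, for every $\omega$, every $T>0$ and all data in $L^2(Q_A)^2$, there is $\vartheta\in L^2(q)$ such that the solution of \eqref{AEM} satisfies
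\[
y(T)=0\ \text{ in }Q_A,\qquad \int_0^A\tilde m_*(a)\,\tilde y(T,a,x)\,da=0\ \text{ in }\Omega.
\]
\end{corollary}

\begin{proof}
The pair formed by $y$ and $p_1=\langle\tilde m_*,\tilde y\rangle$ solves \eqref{sys} with $m=\tilde m_*$, $b_{11}=-\tilde\lambda_0$ and $\mu_0=b_{00}=b_{01}=0$. The support of $m$ is $[0,a_{\tilde\beta}]\ne[0,a_\beta]$, so Theorem \ref{main} applies.
\end{proof}

\section{Appendix}\label{s4}
It remains to prove Lemma \ref{par}. We may take $t=0$.

\begin{proof}[Proof of Lemma \ref{par} in case {\rm(N)}]
We use the Carleman estimate of Fursikov and Imanuvilov \cite{FI}, with the dependence on the time length given in \cite{FZ,GT}. There are a positive function $\alpha\in C^2(\overline\Omega)$ and constants $C,s_0$, which can be chosen common to $L_0,\dots,L_n$, with the following property. If $\Theta=1/(t(\tau-t))$ and $s\ge s_0(\tau+\tau^2)$, then
\[
\int_0^\tau\!\!\int_\Omega(s\Theta)^3e^{-2s\Theta\alpha}w^2\le C\int_0^\tau\!\!\int_\Omega e^{-2s\Theta\alpha}|\partial_tw+L_jw|^2+C\int_0^\tau\!\!\int_G(s\Theta)^3e^{-2s\Theta\alpha}w^2
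\]
for every $w\in L^2(0,\tau;H^1_0(\Omega))$ with $\partial_tw+L_jw\in L^2$.

Take $s=s_1\tau$ with $s_1$ large, so that $s\Theta\ge4s_1$. Apply the estimate to each $v_j$, add the results, and absorb the terms $\mathbf BV$. The weight $(s\Theta)^3e^{-2s\Theta\alpha}$ is bounded, and it is at least $e^{-C/\tau}$ for $\tau/4\le t\le3\tau/4$. The energy inequality $\|V(\tau)\|\le C\|V(t)\|$ completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{par} in case {\rm(D)}]
We expand the solution in terms of its Cauchy data at one point, as in the flatness method of Martin, Rosier and Rouchon \cite{MRR}. We may assume that $G\Subset(0,1)$ is an interval. Fix $x_0\in G$, and let $\mathbf K=\operatorname{diag}(k_0,\dots,k_n)$.

The generator is a bounded perturbation of a nonpositive self-adjoint operator. Hence $V$ is holomorphic for $\operatorname{Re}t>0$, with values in the domain of the generator, and in particular in $C([0,1])^{n+1}$. Moreover
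\begin{equation}\label{analytic}
\|V(t)\|+\tau\|\partial_tV(t)\|+\tau\|V(t)\|_{H^2(G)}\le C\|V(0)\|\qquad\text{for }|t-\tau|\le\tau/2.
\end{equation}
Integrating the equation twice in $x$ gives $V=V^0+\mathcal T(\partial_t+\mathbf B)V$, where
\begin{gather*}
\mathcal Tf(x)=\int_{x_0}^x\mathbf K^{-1}(x')\int_{x_0}^{x'}f(x'')\,dx''\,dx',\\
V^0(t,x)=V(t,x_0)+\Big(\int_{x_0}^x\mathbf K^{-1}\Big)\mathbf K(x_0)\,\partial_xV(t,x_0).
\end{gather*}

Let $\mathbb D=\{|t-\tau|\le\tau/4\}$, and let $f$ be holomorphic near $\mathbb D$ with values in $C([0,1])^{n+1}$. Then $(\mathcal T(\partial_t+\mathbf B))^lf$ is a sum of $2^l$ terms. Each is an ordered $2l$-fold integral of a time derivative of $f$ of order at most $l$. Since $1+|\mathbf K^{-1}|\in L^1(0,1)$, Cauchy's inequalities give
\[
\big\|(\mathcal T(\partial_t+\mathbf B))^lf(\tau)\big\|_\infty\le\frac{C^l\,l!}{(2l)!\,\tau^l}\sup_{\mathbb D}\|f\|_\infty\le\frac{(C/\tau)^l}{l!}\sup_{\mathbb D}\|f\|_\infty.
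\]
We iterate the integral equation. This bound, applied to $f=V$, shows that the remainder tends to zero. Applied to $f=V^0$, it gives
\[
\|V(\tau)\|\le e^{C/\tau}\sup_{\mathbb D}\|V\|_{C^1(\overline G)}\le e^{C/\tau}\|V(0)\|^{3/4}\sup_{\mathbb D}\|V\|_{L^2(G)}^{1/4}.
\]
The last step uses the Gagliardo--Nirenberg inequality and \eqref{analytic}, with a larger $C$.

Let $\cO$ be any number larger than $\|V\|_{L^2((0,\tau)\times G)}$. By \eqref{analytic} and the Sobolev inequality in time,
\[
\|V(t)\|_{L^2(G)}^2\le C\tau^{-1}\cO\,\|V(0)\|\qquad\text{for }t\in[\tau/2,\tau].
\]
The two-constants theorem in the disc $|t-\tau|<\tau/2$ extends this smallness to $\mathbb D$. Hence, for an absolute constant $\kappa\in(0,1)$,
\[
\|V(\tau)\|\le e^{C/\tau}\cO^\kappa\|V(0)\|^{1-\kappa}.
\]

Put $\sigma=1-\kappa/2$ and $t_l=\sigma^l\tau$. Applying the last inequality on $(t_{l+1},t_l)$, we obtain
\[
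\frac{\|V(t_l)\|}{\cO}\le e^{C/(\sigma^l\tau)}\Big(\frac{\|V(t_{l+1})\|}{\cO}\Big)^{1-\kappa}.
\]
The function $V$ is bounded and $\sum_l((1-\kappa)/\sigma)^l<\infty$. Iteration therefore gives $\|V(\tau)\|\le e^{C/\tau}\cO$, which proves the lemma.
\end{proof}

\end{document}
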